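\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{pc}{Hypothesis PC}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\calD{\mathcal D}\def\calI{\mathcal I}\def\calL{\mathcal L}
\def\eps{\varepsilon}\def\hat{\widehat}\def\tilde{\widetilde}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\loss}{\|\hat u\hat u^\top-uu^\top\|_{\rm F}^2}

\begin{document}
\title{Private Federated Sparse PCA: Computational Barriers from Planted Clique and an Efficient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity usually reduces the cost of the dimension $p$ in PCA to a logarithm. We show that this benefit can be lost when differential privacy, distributed data and polynomial time are required together, although it survives any two of them.

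Client $j$ holds $n_j$ samples from $N(0,I_p+\lambda uu^\top)$, where $u$ is a $k$-sparse unit vector, and requires the public transcript to be $(\eps_j,\delta_j)$-differentially private with $\eps_j\le1$. We assume the planted clique conjecture for polynomial-size circuits, sufficiently small $\delta_j$, and, for some fixed $\gamma>0$, that $k\ge p^\gamma$, $k^2/p\le\lambda\le k^{-\gamma}$ and $n_j\lambda^2\le k^{2-\gamma}$. Then every polynomial-time protocol, however interactive, needs $\sum_jn_j^2\eps_j^2\gtrsim p/(\lambda k^2)$ to find a vector correlated with $u$. This holds even when a single client could estimate $u$ privately by exhaustive search and a trusted curator could do so in polynomial time. For protocols whose transcript probabilities can be evaluated in polynomial time, the bound improves to $kp/\lambda^2$. An algorithm in this class attains the latter bound up to logarithmic factors when $\log k\lesssim n_j\le p/(k\eps_j^2)$.

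The general bound is proved by hiding the true spike among decoy spikes that no efficient algorithm can notice. The same construction gives a communication lower bound without privacy.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) remains feasible in very high dimension when the leading eigenvector is sparse \citep{JL09,CMW13}. Up to logarithmic factors, a $k$-sparse spike of strength $\lambda\le1$ can be estimated from $k/\lambda^2$ samples by exhaustive search and from $k^2/\lambda^2$ samples in polynomial time. The planted clique conjecture accounts for the factor $k$ between the two \citep{BR13,GMZ17,BB19}. Neither sample size grows faster than logarithmically with the dimension $p$.

Sensitive data are often held by several institutions, each of which insists on differential privacy \citep[DP;][]{DR14} for whatever it releases. \citet{LCXZ24} studied dense PCA in this federated setting. They found that the optimal rate is a scaled harmonic mean of the clients' own optimal rates, so that one client with a consistent estimator is enough, and they expected the same to hold in many other problems. They also raised federated sparse PCA as an open problem and asked how privacy interacts with computational feasibility there.

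This paper answers that question in a weak-spike regime, assuming planted clique. Suppose that each client has too few samples to find the spike efficiently on its own. Then private federation creates a second computational gap, which is governed by $p$ and can exceed any fixed power of $k$. Informally, an efficient client cannot tell which coordinates deserve its privacy budget, so it has to spread the budget over all of them.

Two obstacles stand in the way of a proof. The pooled problem may be easy, so a reduction from planted clique cannot generate the data of all the clients. Also, a computationally unbounded client may succeed alone, so no information inequality valid for all private protocols can give the bound. We therefore apply computational hardness to one client at a time, inside an information-theoretic argument that adds up the clients' contributions.

\subsection{Problem formulation}

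There are $m$ clients. Client $j$ holds a data set $\calD_j$ of $n_j$ records, and $n_+:=\sum_jn_j$. All records are independent with law $N(0,\Sigma)$, where $\Sigma$ belongs to
$$
\Theta(k,\lambda):=\big\{I_p+\lambda uu^\top:\ \|u\|=1,\ \|u\|_0\le k\big\},\qquad 0<\lambda\le1 .
$$
The parameters $k$ and $\lambda$ are known. A unit vector $\hat u$ incurs the loss $\loss=2-2\inp{\hat u}{u}^2$, so a risk of $2-o(1)$ is no better than guessing.

In a \emph{protocol}, the clients and a server without data write finitely many bits on a public board. The contents of the board determine who writes next. Each party may use its own data, coins and memory, and may write any number of times. The estimator $\hat u$ is a function of the transcript $Z$. As usual, the law of the transcript factorizes:
\begin{equation}\label{eq:product}
\PP(Z=z\mid\calD_1,\dots,\calD_m)=q_0(z)\prod_{j=1}^mq_j(z\mid\calD_j).
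\end{equation}
Let $\eps_j\in(0,1]$ and $\delta_j\in(0,1)$. The protocol is \emph{federated DP} if
$$
\PP(Z\in E\mid\calD)\le e^{\eps_j}\PP(Z\in E\mid\calD')+\delta_j
$$
for every $j$, every event $E$, and all collections $\calD,\calD'$ that differ in one record of client $j$. This is the standard worst-case definition.

We consider sequences of problems with $p\to\infty$ in which $n_+$, $1/\eps_j$ and $\log(1/\delta_j)$ are bounded by a fixed power of $p$. Polynomial time is modelled by randomized Boolean circuits of size $p^{O(1)}$. We use two classes of protocols.
\begin{itemize}
\item A protocol is \emph{efficient} if such circuits generate $Z$ and $\hat u$ from the data.
\item A protocol is \emph{explicit} if such circuits generate $Z$ and evaluate the probabilities \eqref{eq:product} to relative error $2^{-p}$. The estimator may be an arbitrary function of $Z$.
\end{itemize}
For example, adaptively releasing efficiently computable statistics with discretized Gaussian or Laplace noise gives an explicit protocol.

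A circuit reads polynomially many digits of each real input. As is customary, we describe constructions in exact arithmetic; see \citet{MW15} on discretization. The matrices that we construct as inputs to a given circuit contain an independent Gaussian summand. Carrying polynomially many extra digits therefore changes their rounded laws by only $O(2^{-p})$ in total variation, and we suppress these errors.

\begin{pc}
For every $\gamma'>0$, there is no infinite sequence of integers $N$, with clique sizes $K\le N^{1/2-\gamma'}$ and circuits of size $N^{O(1)}$, along which the circuits distinguish $G(N,1/2)$ from $G(N,1/2)$ with a uniformly planted $K$-clique with both error probabilities tending to zero.
\end{pc}

The lower bounds concern the regime in which, for some fixed $\gamma>0$,
\begin{equation}\label{eq:regime}
k\ge p^{\gamma},\qquad \frac{k^2}{p}\le\lambda\le k^{-\gamma},\qquad \max_{j}n_j\lambda^2\le k^{2-\gamma}.
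\end{equation}
The last condition restricts each client separately. The pooled sample size may be far above $k^2/\lambda^2$.

\subsection{Main contribution}

Assume Hypothesis PC, \eqref{eq:regime} and $k\sum_jn_j^2\delta_j\to0$. We prove that a federated DP protocol with worst-case risk bounded away from $2$ requires
$$
\sum_{j=1}^mn_j^2\eps_j^2\gtrsim\frac{p}{\lambda k^2}\quad\text{if it is efficient},\qquad\quad
\sum_{j=1}^mn_j^2\eps_j^2\gtrsim\frac{kp}{\lambda^2}\quad\text{if it is explicit}.
$$
We also give an algorithm that is both efficient and explicit. For identical clients with $n\gtrsim\log k$ and $\log(1/\delta)=O(\log p)$, the upper and lower bounds determine how many clients this class of protocols needs. Up to a factor $k^{o(1)}$, the number is
\begin{equation}\label{eq:mstar}
m_*:=\frac{k^2}{n\lambda^2}\vee\frac{kp}{n^2\eps^2\lambda^2}.
\end{equation}

As an illustration, take $n_j=k^2$, $\lambda=k^{-1/4}$, $\eps_j=1$, $\delta_j=p^{-3}$ and $p=k^{A}$ for any fixed $A\ge7$. Omitting logarithmic factors, the numbers of clients for consistent estimation are as follows.
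\begin{center}
\begin{tabular}{ll}
\hline
Requirements & Number of clients\\
\hline
private and federated, unlimited time & $1$ suffices\\
private and efficient, trusted curator & $k^{1/2}$ suffice\\
federated and efficient, no privacy & $k^{1/2}$ suffice\\
private, federated and efficient & $p/k^{23/4}$ are necessary\\
private, federated, efficient and explicit & $p/k^{5/2}$ are necessary and sufficient\\
\hline
\end{tabular}
\end{center}
In this example every local minimax risk tends to zero, and so does their harmonic mean. Nevertheless, $o(p/k^{23/4})$ efficient private clients together cannot improve on guessing.

\subsection{Related work}

Private sparse PCA was studied by \citet{Ge18} for distributed data and by \citet{Kumar26} for a trusted curator. \citet{GH22} derived computational gaps for a trusted curator from the link between privacy and robustness. The gap in this paper occurs where the curator's problem is easy.

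Lower bounds polynomial in the dimension are known for sparse problems under communication, memory or local privacy constraints \citep{Shamir14,BGMNW16,DR19,Garg26}. \citet{DH22} used communication bounds to study memory-bounded algorithms for tensor PCA. These results, like the federated bounds of \citet{CCV24} and \citet{LCXZ24}, allow unlimited local computation. They cannot rule out estimation when a client is able to find and release the spike alone. \citet{HIKNV07} separated efficient from unrestricted communication for specially constructed functions, under cryptographic assumptions.

Several ingredients come from earlier work. The decomposition over clients is due to \citet{Jayram09} and was brought to distributed estimation by \citet{BGMNW16}. The conversion of graphs into Gaussian matrices follows \citet{MW15}, \citet{GMZ17} and \citet{BBH18}, and random rotations are used as in \citet{BB19}. \citet{HS24} and \citet{NR25} amplified the hardness of planted clique, and the latter also constructed hard-core planted distributions. Our Lemma~\ref{lem:dom} is a multiplicative Gaussian result in that spirit. The minimax step in Lemma~\ref{lem:decoy} is the one behind hard-core and dense model theorems \citep{Imp95,RTTV08}. To our knowledge, the decoy construction and the use of these tools to bound what a private client reveals are new.

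\subsection{Organization of the paper}

Section~\ref{sec:upper} gives the algorithm and two benchmarks. Section~\ref{sec:lower} states the lower bounds and outlines their proofs, and Section~\ref{sec:disc} discusses limitations. Complete proofs are in the appendices. The letters $c,C,C_0,C_1$ denote positive absolute constants.

\section{Efficient Federated Sparse PCA by Gaussian Mechanism}\label{sec:upper}

Releasing all $p$ variances accurately enough for diagonal thresholding would require $\lambda^2\sum_jn_j^2\eps_j^2\gtrsim k^2p$. Our algorithm saves a factor $k$. It finds one large coordinate of $u$ in a random subset of the variables. It then runs thresholded power iterations \citep[cf.][]{Ma13} on random subsets of doubling size. The signal gained in each step pays for the larger release in the next.

Put $\ell:=\log(pn_+/\min_j\delta_j)$, $T_0:=2\lceil\log_2k\rceil+2$, and
$$
\calI(D):=\sum_{j=1}^m\Big(n_j\wedge\frac{n_j^2\eps_j^2}{D}\Big),\qquad \tau_D:=\frac{C_0^2\ell^3}{\sqrt{\calI(D)}},
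$$
where $C_0$ is sufficiently large. Client $j$ forms $T_0$ disjoint folds of $n_j':=\lfloor n_j/T_0\rfloor$ records.

A \emph{query} is a list of $D$ pairs $(v,v')$ of unit vectors, and each query is answered with a new fold. For each pair, client $j$ clips $\inp{v}{X}\inp{v'}{X}$ to $[-C_0\ell,C_0\ell]$ and averages over the fold. It publishes the average plus independent Gaussian noise of variance $8C_0^2\ell^2D\log(2/\delta_j)/(n_j'\eps_j)^2$. The server averages the replies with weights proportional to $n_j\wedge(n_j^2\eps_j^2/D)$ and subtracts $\inp{v}{v'}$. The resulting answer estimates $\lambda\inp{v}{u}\inp{v'}{u}$.

\begin{algorithm}[ht]
\caption{Private federated sparse PCA}\label{alg}
\begin{algorithmic}
\State \textbf{Part 1: one large coordinate}
\For{each $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge1/k$}
\State Draw a uniform set $R\subset[p]$ of size $\lceil\theta p\rceil$ and query $(e_a,e_a)$, $a\in R$.
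\State Give each answer $y_a$ the score $(y_a-\tau_{|R|})/\lambda$.
\EndFor
\State Let $\omega$ be the largest score and $a$ its coordinate.
\State \textbf{Part 2: doubling}
\State Set $v\gets e_a$ and $\theta\gets\min\{1,\max(1/k,64\ell^2\omega)\}$.
\Loop
\State Draw a uniform set $R\subset[p]$ of size $\lceil\theta p\rceil$ and query $(e_a,v)$, $a\in R$.
\State Let $y\in\RR^p$ contain the answers with $|y_a|>\tau_{|R|}$, and zeros elsewhere.
\State If $y\ne0$, set $v\gets y/\|y\|$.
\State If $\theta=1$, \textbf{output} $\hat u=v$ and stop. Otherwise set $\theta\gets\min(1,2\theta)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $2\le k\le p$ and $n_j\ge T_0$ for all $j$. Algorithm~\ref{alg} is federated DP, efficient and explicit. If
\begin{equation}\label{eq:enough}
\sum_{j=1}^m\Big(\frac{n_j\lambda^2}{k^2}\wedge\frac{n_j^2\eps_j^2\lambda^2}{kp}\Big)\ge C_1\ell^9,
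\end{equation}
then for every $\Sigma\in\Theta(k,\lambda)$, with probability at least $1-1/p$,
$$
\loss\le\frac{C\ell^8}{\sum_{j=1}^m\big(\frac{n_j\lambda^2}{k}\wedge\frac{n_j^2\eps_j^2\lambda^2}{kp}\big)}.
$$
\end{theorem}

Condition \eqref{eq:enough} has the harmonic mean form found by \citet{LCXZ24}, but it contains the ambient dimension. The following benchmarks use standard mechanisms. They show that the factor $p$ disappears if either efficiency or federation is dropped.

\begin{proposition}\label{prop:two}
Suppose that one party holds $n\ge2$ records and has privacy budget $(\eps,\delta)$. Let $\ell=\log(pn/\delta)$.
\begin{enumerate}
\item[(a)] There is an $(\eps,0)$-DP estimator, described by $O(k\log p)$ bits, such that
$$
\sup_{\Theta(k,\lambda)}\EE\loss\le C\Big(\sqrt{\frac{k\log p}{n\lambda^2}}+\frac{k\log p}{n\eps\lambda}+\frac1p\Big).
$$
\item[(b)] There is a polynomial-time $(\eps,\delta)$-DP estimator such that, for every $\Sigma\in\Theta(k,\lambda)$, with probability at least $1-1/p$,
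$$
\loss\le C\ell^3\Big(\sqrt{\frac{k^2}{n\lambda^2}}+\frac{k^2}{n\eps\lambda}\Big).
$$
\end{enumerate}
\end{proposition}

If privacy is dropped instead, the clients can publish their records and the server can use (b).

\section{Computational Lower Bounds}\label{sec:lower}

We begin with explicit protocols, for which the server may have unlimited computing power.

\begin{theorem}\label{thm:explicit}
Assume Hypothesis PC, \eqref{eq:regime} and $k\sum_jn_j^2\delta_j\to0$. Every explicit federated DP protocol satisfies
$$
\sup_{\Theta(k,\lambda)}\EE\loss\ge2-\frac{C\lambda^2}{kp}\sum_{j=1}^mn_j^2\eps_j^2-o(1).
$$
\end{theorem}

This matches \eqref{eq:enough} up to logarithmic factors whenever $n_j\eps_j^2\le p/k$ for all $j$. For identical clients that restriction is unnecessary.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:explicit}, let $(n_j,\eps_j,\delta_j)\equiv(n,\eps,\delta)$ with $n\ge T_0$, and define $m_*$ by \eqref{eq:mstar}. If $m\ge C_1\ell^9m_*$, then Algorithm~\ref{alg} has worst-case risk $o(1)$. If $m\le k^{-\zeta}m_*$ for a fixed $\zeta>0$, then every federated DP protocol that is both efficient and explicit has worst-case risk $2-o(1)$.
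\end{corollary}

An efficient client may keep secret state or send encrypted messages, and its transcript probabilities may then be hard to evaluate. The next theorem covers all such protocols.

\begin{theorem}\label{thm:general}
Assume Hypothesis PC and \eqref{eq:regime}, and consider any efficient protocol.
\begin{enumerate}
\item[(a)] If it is federated DP and $\sum_jn_j^2\delta_j\to0$, then
$$
\sup_{\Theta(k,\lambda)}\EE\loss\ge2-\frac{C\lambda k^2}{p}\sum_{j=1}^mn_j^2\eps_j^2-o(1).
$$
\item[(b)] If the clients write at most $B$ bits in total, with or without privacy, then
$$
\sup_{\Theta(k,\lambda)}\EE\loss\ge2-\frac{Ck^2B}{\lambda p}-o(1).
$$
\end{enumerate}
\end{theorem}

Thus efficient clients need $\Omega(\lambda p/k^2)$ bits. By Proposition~\ref{prop:two}(a), an unbounded client with $n_j\lambda^2\gg k\log p$ needs only $O(k\log p)$.

Hypothesis PC enters only through the following lemma. It says that an efficiently recognizable event, even a polynomially rare one, cannot become much more likely when one client's data are spiked. Define
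$$
N:=\lceil k^{2-\gamma}/\lambda^2\rceil,\qquad d:=\lfloor k^2/(2\lambda)\rfloor,\qquad u_S:=\mathbf 1_S/\sqrt k .
$$
Under \eqref{eq:regime}, for large $p$, we have $n_j\le N$, $k\le d\le N\wedge(p/2)$ and $k^{2+\gamma}\le N\le p^2$.

\begin{lemma}[Computational domination]\label{lem:dom}
Assume Hypothesis PC and \eqref{eq:regime}. Let $\lambda'\in\{\lambda,2\lambda\}$ and $F\in\{\emptyset,\{1,2\}\}$. Let $S$ be uniform among the $k$-subsets of $[d]$ containing $F$. Given $S$, let $X\in\RR^{N\times d}$ have independent $N(0,I_d+\lambda'u_Su_S^\top)$ rows. Let $W\in\RR^{N\times d}$ be standard Gaussian. For every $A>0$ and all sufficiently large $p$, every randomized circuit $w$ of size at most $p^A$ with values in $[0,1]$ satisfies
$$
\EE w(X)\le2\,\EE w(W)+p^{-A}.
$$
\end{lemma}

\begin{proof}[Proof sketch of Theorems~\ref{thm:explicit} and~\ref{thm:general}]
The product structure \eqref{eq:product} bounds the squared Hellinger distance between transcript laws by a sum of $m$ terms. In each term only one client sees the true spike, so the other clients can be simulated without knowing it.

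For an explicit protocol, we next change one support coordinate in one record. Privacy makes the likelihood ratio of the transcript essentially $1+\phi$, where $\phi$ is a function of that record with $|\phi|\le2\eps_j$. The weight that $\phi$ places on given coordinates can be computed efficiently from the other records. By Lemma~\ref{lem:dom}, support coordinates receive essentially at most twice the weight of random coordinates. This gives the factor $1/(kp)$.

For a general protocol, $\phi$ need not be efficiently computable. We instead replace the Gaussian noise by noise that is computationally indistinguishable from it and contains about $p/d$ decoy spikes. An efficient protocol performs equally well on the new data. On those data even an unbounded client must divide its budget among the decoys, and an information-theoretic bound applies.
\end{proof}

\section{Discussions}\label{sec:disc}

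In the regime \eqref{eq:regime}, the value of a private client's data depends on what the client can compute from them alone, even when the pooled problem is easy. Our threshold is nearly sharp for protocols that are both efficient and explicit. For arbitrary efficient protocols, Theorem~\ref{thm:general}(a) is weaker than Theorem~\ref{thm:explicit} by a factor $k^3/\lambda$. We expect the stronger bound to hold for them too, but have not proved it.

The condition $\lambda\le k^{-\gamma}$ comes from the reduction from planted clique, and spikes of constant strength are not covered. Our privacy model is information-theoretic and all messages are public, so the lower bounds do not apply to secure aggregation or computational differential privacy. Federated tensor PCA, which \citet{LCXZ24} also proposed, is a natural next problem for the decoy method.

\begin{thebibliography}{99}\small
\bibitem[Berthet and Rigollet(2013)]{BR13} Q. Berthet and P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.
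\bibitem[Braverman et al.(2016)]{BGMNW16} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Brennan and Bresler(2019)]{BB19} M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. \emph{COLT}, 2019.
\bibitem[Brennan et al.(2018)]{BBH18} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Cai et al.(2024)]{CCV24} T. T. Cai, A. Chakraborty and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
\bibitem[Cai et al.(2013)]{CMW13} T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. \emph{Ann. Statist.}, 41, 2013.
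\bibitem[Diaconis and Shahshahani(1987)]{DS87} P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 18, 1987.
\bibitem[Duchi and Rogers(2019)]{DR19} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019.
\bibitem[Dudeja and Hsu(2022)]{DH22} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
\bibitem[Dwork and Roth(2014)]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem[Gao et al.(2017)]{GMZ17} C. Gao, Z. Ma and H. H. Zhou. Sparse CCA: Adaptive estimation and computational barriers. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Garg et al.(2026)]{Garg26} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
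\bibitem[Ge et al.(2018)]{Ge18} J. Ge, Z. Wang, M. Wang and H. Liu. Minimax-optimal privacy-preserving sparse PCA in distributed systems. \emph{AISTATS}, 2018.
\bibitem[Georgiev and Hopkins(2022)]{GH22} K. Georgiev and S. B. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724, 2022.
\bibitem[Harsha et al.(2007)]{HIKNV07} P. Harsha, Y. Ishai, J. Kilian, K. Nissim and S. Venkatesh. Communication vs.\ computation. \emph{Comput. Complexity}, 16, 2007.
\bibitem[Hirahara and Shimizu(2024)]{HS24} S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.
\bibitem[Impagliazzo(1995)]{Imp95} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem[Jayram(2009)]{Jayram09} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
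\bibitem[Johnstone and Lu(2009)]{JL09} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 104, 2009.
\bibitem[Kumar et al.(2026)]{Kumar26} S. Kumar, S. Pandey, P. Sarkar and K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951, 2026.
\bibitem[Li et al.(2024)]{LCXZ24} J. Li, T. T. Cai, D. Xia and A. R. Zhang. Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm. arXiv:2411.15660, 2024.
\bibitem[Ma(2013)]{Ma13} Z. Ma. Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Ma and Wu(2015)]{MW15} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Nagda and Raghavendra(2025)]{NR25} A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990, 2025.
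\bibitem[Reingold et al.(2008)]{RTTV08} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.
\end{thebibliography}

\appendix
\section{Proofs}

For nonnegative measures on a finite set, write $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Then $H$ is a metric, $H^2$ is jointly convex, and $H^2(P,Q)\le\|P-Q\|_1$. For probability measures, also $H^2(P,Q)\le{\rm KL}(P\|Q)$.

Suppose that $u$ is random, that $Z$ has law $\Pi_u$ given $u$, and that $\Pi$ is a fixed law. The triangle inequality gives $(\EE_{\Pi_u}f)^{1/2}\le(\EE_\Pi f)^{1/2}+H(\Pi_u,\Pi)$ for $0\le f\le1$. Hence
\begin{equation}\label{eq:overlap}
\EE\inp{\hat u}{u}^2\le2\|\EE uu^\top\|+2\,\EE H^2(\Pi_u,\Pi).
\end{equation}
We also use the identity
\begin{equation}\label{eq:chi}
\chi^2\big(N(0,1+t)\,\|\,N(0,1)\big)=(1-t^2)^{-1/2}-1,
\end{equation}
whose right side is at most $t^2$ for $|t|\le1/2$. In the lower bound proofs, $p$ is sufficiently large, and in particular $\lambda\le1/4$.

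\subsection{Proof of Theorem~\ref{thm:upper}}

There are at most $T_0$ queries, and each record enters at most one. The reply of client $j$ to that query has $\ell_2$-sensitivity at most $2C_0\ell\sqrt D/n_j'$. Privacy follows from the Gaussian mechanism \citep[Theorem A.1]{DR14} and post-processing. After the replies are truncated and rounded, the transcript probability is a product of Gaussian interval probabilities and probabilities of uniform choices. The protocol is therefore efficient and explicit.

Conditionally on the past, each entry of the reply of client $j$ is sub-Gaussian with variance proxy at most $CC_0^2\ell^5/(n_j\wedge(n_j^2\eps_j^2/D))$. The weighted average has variance proxy at most $CC_0^2\ell^5/\calI(D)$. For large $C_0$, the clipping bias is at most $e^{-\ell}\le\calI(D)^{-1/2}$. Thus each answer has error at most $\tau_D$, except with probability $e^{-6\ell}$.

For $\theta\ge1/k$ we have $\calI(\lceil\theta p\rceil)\ge\calI(p/k)/(2\theta k)$. Hence \eqref{eq:enough} gives
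\begin{equation}\label{eq:tau}
\tau_{\lceil\theta p\rceil}^2\le\frac{\beta\lambda^2\theta}{k\ell^3},\qquad\beta:=2C_0^4/C_1 .
\end{equation}
Choose $C_1$ so that $\beta\le2^{-12}$.

Since $\sum_{s\le k}1/s\le\ell$, there are $s\le k$ and a set $J$ of $s$ coordinates on which $u_a^2\ge1/(s\ell)$. Put $\theta_*=\min(1,32\ell/s)$. For a query with $\theta\ge\theta_*$, Chernoff bounds for sampling without replacement give
$$
|R\cap J|\ge\theta s/2,\qquad |R\cap{\rm supp}(u)|\le4\theta k,
$$
except with probability $2e^{-4\ell}$. In particular, the restriction $u_R$ satisfies $\|u_R\|^2\ge\theta/(2\ell)$. Since $T_0p\le e^\ell$, all these events and all the error bounds hold together with probability at least $1-1/p$. We work on this event.

Each score in Part 1 is at most the corresponding $u_a^2$. For the dyadic $\theta\in[\theta_*,2\theta_*)$, the set $R$ meets $J$, and \eqref{eq:tau} gives $\tau_{|R|}/\lambda\le1/(4s\ell)$. Therefore $\omega\ge1/(2s\ell)$, and Part 2 starts with
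\begin{equation}\label{eq:inv}
\theta\ge\theta_*,\qquad\inp vu^2\ge\theta/(64\ell^2).
\end{equation}
Suppose that \eqref{eq:inv} holds at the start of an iteration, and let $y^*=\lambda\inp vu u_R$. The vector $y-y^*$ is supported on $R\cap{\rm supp}(u)$ and has entries bounded by $2\tau_{|R|}$. Thus
$$
\|y-y^*\|^2\le\frac{16\beta\lambda^2\theta^2}{\ell^3},\qquad\|y^*\|^2\ge\frac{\lambda^2\theta^2}{128\ell^3}.
$$
It follows that $y\ne0$ and $\sin^2\angle(y,u_R)\le\|y-y^*\|^2/\|y^*\|^2\le1/2$. The new vector $v$ satisfies $\inp vu^2\ge\theta/(4\ell)$, so \eqref{eq:inv} persists after doubling.

In the last iteration $R=[p]$, and the same calculation gives $\sin^2\angle(\hat u,u)\le256\,\ell^2k\tau_p^2/\lambda^2$. This is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

For a unit vector $v$, let $Q(v)$ count the records with $|\inp vX|>1$. This score has sensitivity one. Its mean is $n\psi(\lambda\inp uv^2)$, where $\psi(t)=\PP(|N(0,1+t)|>1)$ satisfies $\psi'\ge c$ on $[0,1]$.

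(a) Take a $1/p$-net $\mathcal N$ of the $k$-sparse unit vectors with $\log|\mathcal N|\le Ck\log p$. Draw $\hat u\in\mathcal N$ with probability proportional to $e^{\eps Q(\hat u)/2}$. This is the exponential mechanism \citep[Section 3.4]{DR14}. It is $(\eps,0)$-DP, and its expected score is within $C\log|\mathcal N|/\eps$ of the maximum. Hoeffding's inequality gives $\EE\max_{\mathcal N}|Q-\EE Q|\le C\sqrt{n\log|\mathcal N|}$. Comparing $\hat u$ with the net point of largest squared overlap with $u$ proves (a).

(b) On half of the records, select $k$ distinct coordinates one at a time, using the exponential mechanism with scores $Q(e_a)$ and budget $\eps/k$ each. Call this set $R$. On the other half, answer the query $(e_a,e_b)$, $a,b\in R$. Symmetrize the answers, pad with zeros to obtain a $p\times p$ matrix $M$, and output its leading eigenvector.

Put $\tau=C\ell^3(n^{-1/2}+k/(n\eps))$. With probability at least $1-1/p$, all answers have error at most $\tau$, and each selection maximizes $\lambda u_a^2$ among the remaining coordinates up to $\tau$. If $R$ misses part of the support, some selected coordinate has $u_a=0$. Every missed coordinate therefore has $\lambda u_a^2\le\tau$. Hence $\|M-\lambda uu^\top\|\le k\tau+2\sqrt{\lambda k\tau}$. The Davis--Kahan theorem, together with the trivial bound $2$, shows that the loss is at most $Ck\tau/\lambda$. \qed

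\subsection{Proof of Lemma~\ref{lem:dom}}

Put $\eta=p^{-A}$. Suppose that for infinitely many $p$ some circuit $w$ of size at most $p^A$ has $\EE w(X)>2\alpha+\eta$, where $\alpha=\EE w(W)$. Let $K=\lfloor\sqrt N\,k^{-\gamma/4}\rfloor$. By \eqref{eq:regime},
\begin{equation}\label{eq:K}
K\le N^{1/2-\gamma^2/8},\qquad k=o(K),\qquad \frac{kN}{K}=o(d),\qquad\frac{N\lambda}{Kk}=O(k^{-\gamma/4}).
\end{equation}
We construct a test for a planted $2K$-clique on $2N$ vertices.

\medskip\noindent\textit{Step 1: a Gaussian matrix.}
Take the $N\times N$ adjacency matrix between two fixed halves of the vertex set. If there is a planted clique, its parts $I$ and $J$ in the two halves have sizes in $[K/2,2K]$ with probability $1-o(1)$.

Let $\mu=1/\log p$, and let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each edge by a draw from $\varphi_\mu$. Replace each non-edge by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. A fair bit is then mapped to a law whose total variation distance from $N(0,1)$ is at most $\int(\varphi_\mu-2\varphi_0)_+\le e^{-c\log^2p}$. At a total variation cost of $o(1)$, we may therefore assume that the new matrix is standard Gaussian under the null, and standard Gaussian plus $\mu\mathbf 1_I\mathbf 1_J^\top$ under the alternative.

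\medskip\noindent\textit{Step 2: trials.}
A trial chooses a uniform ordering of the columns, a uniform $d_0\in[d]$ and a uniform integer $K'\in[K/2,2K]$. It forms $V\in\RR^{N\times d}$ from the first $d_0$ columns and $d-d_0$ fresh standard Gaussian columns. Call the trial \emph{good} if $K'=|I|$, the first two columns lie in $J$, and the $k$-th member of $J$ is in position $d_0$.

Given that the first two columns lie in $J$, the expected position of the $k$-th member is $O(kN/K)=o(d)$. By Markov's inequality, a trial is good with probability at least $(4KN^2d)^{-1}\ge N^{-4}$. We run $N^5$ trials. Under the alternative, at least one is good with probability $1-o(1)$. From now on we condition on $I$, $J$ and the discrete choices in the trials. Each $V$ is then Gaussian with identity covariance.

\medskip\noindent\textit{Step 3: a smoothed statistic.}
Independently draw a Haar orthogonal $N\times N$ matrix $O$, a uniform $d\times d$ permutation matrix $P$ fixing $F$ pointwise, a standard Gaussian matrix $W'$, and $\xi\sim\chi^2_N$. Define
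$$
\rho^2=\frac{\lambda'(\xi\wedge4N)}{\mu^2K'k},\qquad G(V)=\EE\Big[w\big(\rho\,OVP+\sqrt{1-\rho^2}\,W'\big)\,\Big|\,V\Big].
$$
By \eqref{eq:K}, $\rho\le\rho_0$ for a deterministic $\rho_0=O(k^{-\gamma/8}\log p)$. Under the null, $\EE G(V)=\alpha$.

In a good trial, the argument of $w$ is the sum of a spike and an independent standard Gaussian matrix. When $\xi\le4N$, the spike is $\sqrt{\lambda'}\,gu_S^\top$. Here $g=\sqrt{\xi/K'}\,O\mathbf 1_I\sim N(0,I_N)$, and $S$ is an independent uniform $k$-set containing $F$. Since $\PP(\xi>4N)\le e^{-N/2}$, a good trial has $\EE G(V)\ge2\alpha+\eta-e^{-N/2}$.

\medskip\noindent\textit{Step 4: multiplicative concentration.}
For $\|\Delta\|_{\rm F}=1$, the variable $\zeta=\inp{W'}{O\Delta P}$ is standard normal. Differentiating the Gaussian density gives
$$
|\partial_\Delta G|=\Big|\EE\Big[w\,\frac{\rho\zeta}{\sqrt{1-\rho^2}}\,\Big|\,V\Big]\Big|
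\le2\rho_0\big(G\log p+\EE|\zeta|\mathbf 1\{|\zeta|>\log p\}\big)\le\kappa(G+\eta),
$$
where $\kappa:=2\rho_0\log p=p^{-\Omega(1)}$. Thus $f=\log(G+\eta)$ is $\kappa$-Lipschitz. Gaussian concentration gives $\EE e^{t(f-\EE f)}\le e^{t^2\kappa^2/2}$ for all real $t$. In particular, $0\le\log\EE e^f-\EE f\le\kappa^2/2$, and
$$
0.95\le\frac{G(V)+\eta}{\EE G(V)+\eta}\le1.05
$$
except with probability $2e^{-c/\kappa^2}$. A union bound covers all trials.

With probability $1-o(1)$, therefore, every trial has $G+\eta\le1.05(\alpha+\eta)$ under the null, while some trial has $G+\eta\ge1.8(\alpha+\eta)$ under the alternative. Polynomially many evaluations of $w$ estimate all the values $G(V)$ within $\eta/10$, with probability $1-o(1)$. Comparing the estimates of $G+\eta$ with the hard-wired threshold $1.4(\alpha+\eta)$ contradicts Hypothesis PC. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

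For $T\subset[p]$ with $|T|\le k$, let $P_T=N(0,I_p+\frac\lambda k\mathbf 1_T\mathbf 1_T^\top)$. Take $u=u_S$, where $S$ is a uniform $k$-subset of $[p]$. Then $\|\EE uu^\top\|=k/p$. Let $\Pi_S$ be the law of the transcript.

\medskip\noindent\textit{Step 1: one client and one coordinate.}
Let $\Pi$ be the transcript law when each client draws its own independent uniform support $S'$ and samples from $P_{S'}$. Let $\Pi_{j,T}$ be the law when client $j$ samples from $P_T$ and the other clients behave as under $\Pi$. Thus $\Pi=\EE\Pi_{j,S'}$ for every $j$. Let $a$ be uniform in $S$. Lemma~\ref{lem:cut}, convexity and Lemma~\ref{lem:poincare} give
\begin{equation}\label{eq:oneclient}
\EE H^2(\Pi_S,\Pi)\le4\sum_j\EE H^2(\Pi_{j,S},\Pi_{j,S'})\le8k\sum_j\EE H^2(\Pi_{j,S},\Pi_{j,S\setminus a}).
\end{equation}

\medskip\noindent\textit{Step 2: one record.}
Fix $j$. Let $\Pi^{(i)}$ be the transcript law when the first $i$ records of client $j$ follow $P_S$ and the rest follow $P_{S\setminus a}$. By the triangle and Cauchy--Schwarz inequalities,
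\begin{equation}\label{eq:hybrid}
H^2(\Pi_{j,S},\Pi_{j,S\setminus a})\le n_j\sum_{i=1}^{n_j}H^2(\Pi^{(i)},\Pi^{(i-1)}).
\end{equation}
Fix $i$. Condition on all the other records, including those of the other clients, and apply Lemma~\ref{lem:record}. By convexity,
\begin{equation}\label{eq:onerecord}
\EE H^2(\Pi^{(i)},\Pi^{(i-1)})\le3\,\EE(P_S\phi-P_{S\setminus a}\phi)^2+12\delta_j .
\end{equation}
The random function $\phi$ satisfies $|\phi|\le2\eps_j$. It is determined by the other records and by a transcript generated with record $i$ set to zero. Because the protocol is explicit, polynomial-size circuits can generate $\phi$ and evaluate it within $O(2^{-p})$.

\medskip\noindent\textit{Step 3: orthogonal decomposition.}
Let $\phi=\sum_{T\subset[p]}\phi_T$ be the Hoeffding decomposition over the coordinates in $L^2(P_\emptyset)$, and let $\Lambda_T=dP_T/dP_\emptyset$. Integrating coordinate $a$ out of $\Lambda_S$ gives $\Lambda_{S\setminus a}$. Hence $\Lambda_S-\Lambda_{S\setminus a}$ has only components with $a\in T\subset S$, and its component at $\{a\}$ is $\Lambda_{\{a\}}-1$. By \eqref{eq:chi},
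$$
\|\Lambda_{\{a\}}-1\|^2\le\frac{\lambda^2}{k^2},\qquad
\|\Lambda_S-\Lambda_{S\setminus a}\|^2=(1-\lambda^2)^{-1/2}-\Big(1-\frac{\lambda^2(k-1)^2}{k^2}\Big)^{-1/2}\le\frac{2\lambda^2}k .
$$
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:anova}
(P_S\phi-P_{S\setminus a}\phi)^2\le\frac{2\lambda^2}{k^2}\|\phi_{\{a\}}\|^2+\frac{4\lambda^2}{k}\sum_{b\in S\setminus a}\ \sum_{\{a,b\}\subset T\subset S}\|\phi_T\|^2 .
\end{equation}

\medskip\noindent\textit{Step 4: an efficient statistic.}
Consider the following procedure on an $N\times d$ input matrix. Draw a uniform injection $\iota:[d]\to[p]$, and put $a=\iota(1)$, $b=\iota(2)$ and $R=\iota([d])$. Place the columns according to $\iota$, and fill the remaining columns with standard Gaussians. Give the first $n_j$ rows to client $j$, after replacing coordinate $a$ by a fresh standard Gaussian in every row beyond the $i$-th. Simulate the other clients as under $\Pi$, generate $\phi$, and set
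$$
\Psi:=k^{-2}\|\phi_{\{a\}}\|^2+2\sum_{\{a,b\}\subset T\subset R}\|\phi_T\|^2\in[0,8].
$$

For any set $U$, we have $\sum_{T\subset U}\|\phi_T\|^2=\EE_{x,x'}\phi(x)\phi(x')$, where the standard Gaussian vectors $x,x'$ agree on $U$ and are independent elsewhere. By inclusion--exclusion, $\Psi$ is a linear combination of six such quantities. For any fixed $A$, a polynomial-size circuit can therefore estimate $\Psi$ by simulation, with mean absolute error at most $p^{-A}$.

Suppose that the input is the matrix $X$ of Lemma~\ref{lem:dom}, with $\lambda'=\lambda$ and $F=\{1,2\}$. Let $S\subset R$ be the image of its support. Then $(S,a,\phi)$ has exactly the law in Step 2. Given $(S,a,\phi)$, the coordinate $b$ is uniform in $S\setminus a$. So \eqref{eq:anova} implies
$$
\EE(P_S\phi-P_{S\setminus a}\phi)^2\le2\lambda^2\,\EE\Psi(X).
$$

Suppose instead that the input is the standard Gaussian matrix $W$. Then $\phi$ is independent of $\iota$. Since $d\le p/2$, a fixed set $T$ of size $t\ge2$ satisfies
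$$
\PP(\{a,b\}\subset T\subset R)\le\frac{t(t-1)}{p(p-1)}\,2^{2-t}\le\frac6{p^2}.
$$
Using $\|\phi\|^2\le4\eps_j^2$ and $p\ge k^2$, we obtain
$$
\EE\Psi(W)\le4\eps_j^2\Big(\frac1{k^2p}+\frac{12}{p^2}\Big)\le\frac{52\,\eps_j^2}{k^2p}.
$$
Apply Lemma~\ref{lem:dom}, with a sufficiently large exponent, to the estimate of $\Psi/8$ clipped to $[0,1]$. It gives $\EE\Psi(X)\le C\eps_j^2/(k^2p)+Cp^{-A}$, uniformly in $i$ and $j$.

Substitution into \eqref{eq:oneclient}--\eqref{eq:onerecord} yields
$$
\EE H^2(\Pi_S,\Pi)\le Ck\sum_jn_j^2\Big(\frac{\lambda^2\eps_j^2}{k^2p}+\delta_j+p^{-A}\Big).
$$
Choose $A$ so that $kn_+^2p^{-A}\to0$, and apply \eqref{eq:overlap}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, pass to subsequences according to which term in \eqref{eq:mstar} is larger. If it is the second, apply Theorem~\ref{thm:explicit}.

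If it is the first, replace $\gamma$ by $\gamma\wedge\zeta$, so that $n_+\le N$. Embed an $N\times d$ matrix by a uniform injection $\iota$ as in Step 4, without resampling. Divide its first $n_+$ rows among the clients, run the protocol, and output $\hat u_{\iota(1)}^2$. On input $W$ the output has mean $1/p$. On input $X$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dom} give
$$
\EE\inp{\hat u}{u_S}^2\le\EE\sum_{a\in S}\hat u_a^2=k\,\EE\hat u_{\iota(1)}^2\le 3k/p\to0. \qquad\qed
$$

\subsection{Proof of Theorem~\ref{thm:general}}

Define a random matrix $\Xi\in\RR^{N\times d}$ as follows. Draw $v=u_S$, where $S$ is a uniform $k$-subset of $[d]$. For part (a), draw $t$ uniformly from $[0,1]$; for part (b), set $t=1$. Given $(v,t)$, the rows are independent. Each is zero with probability $1-t$, and otherwise equals $\sqrt{2\lambda}\,gv^\top$ for a fresh $g\sim N(0,1)$. Below, $W$ and $W'$ are standard Gaussian $N\times d$ matrices, summands are independent, and $\calL$ denotes the law.

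\begin{lemma}[Decoy noise]\label{lem:decoy}
For every $A>0$ and all sufficiently large $p$, there are random matrices $Y_0$ and $Y$ such that
\begin{equation}\label{eq:self}
\calL(Y)=\tfrac12\calL(Y_0)+\tfrac12\calL(Y+\Xi),
\end{equation}
and every randomized circuit $f$ of size at most $p^A$ with values in $[0,1]$ satisfies
$$
\big|\EE f\big((Y+W')/\sqrt2\big)-\EE f(W)\big|\le p^{-A}.
$$
\end{lemma}

\begin{proof}
Take $X$ from Lemma~\ref{lem:dom} with $\lambda'=2\lambda$ and $F=\emptyset$. Draw $t$, and replace each row by a fresh standard Gaussian with probability $1-t$. This operation maps $\calL(X)$ to $\calL(W+\Xi)$ and preserves $\calL(W)$. Thus Lemma~\ref{lem:dom} holds with $W+\Xi$ in place of $X$.

Fix $A'>A$ and let $\eta=p^{-A'}$. Let $\mathcal F$ consist of the deterministic $[0,1]$-valued circuits $f$ of size at most $p^{A'}$, together with their complements $1-f$. This finite class depends on the input only through its rounding to a grid of $2^{p^{O(1)}}$ matrices. We claim that some random grid point $Y_0$ satisfies
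\begin{equation}\label{eq:hardcore}
\big|\tfrac12\EE f(Y_0)+\tfrac12\EE f(W+\Xi)-\EE f(W)\big|\le\eta\qquad\text{for all }f\in\mathcal F .
\end{equation}
Otherwise, the minimax theorem gives a mixture $\bar f$ of members of $\mathcal F$ such that
$$
\tfrac12\bar f(y)+\tfrac12\EE\bar f(W+\Xi)-\EE\bar f(W)>\eta
$$
at every grid point $y$. By Hoeffding's inequality and a union bound over the grid, some average $\tilde f$ of polynomially many members of $\mathcal F$ is uniformly within $\eta/4$ of $\bar f$. The function $w=\tilde f-\min\tilde f$ has values in $[0,1]$ and a polynomial-size circuit, with the minimum hard-wired. Taking $y$ to be a minimizer gives $\EE w(W+\Xi)>2\EE w(W)+\eta$, which contradicts Lemma~\ref{lem:dom}. This proves \eqref{eq:hardcore}, and averaging extends it to randomized circuits.

Let $\PP(M=r)=2^{-r-1}$ for $r\ge0$. Put $\Gamma=\Xi_1+\dots+\Xi_M$, with independent copies of $\Xi$, and $Y=Y_0+\Gamma$. The law of $\Gamma$ is an equal mixture of the point mass at zero and $\calL(\Gamma+\Xi)$, which gives \eqref{eq:self}.

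Given $f$, define $f_*(y)=\EE f((y+\Gamma+W')/\sqrt2)$. The same mixture identity shows that
$$
\EE f(W)=2\,\EE f_*(W)-\EE f_*(W+\Xi),\qquad\text{while}\qquad\EE f\big((Y+W')/\sqrt2\big)=\EE f_*(Y_0).
$$
Truncating $M$ at $p$ shows that $f_*$ is within $O(2^{-p})$ of the mean output of a randomized circuit whose size is a polynomial not depending on $A'$. Choose $A'$ large enough and apply \eqref{eq:hardcore} to this circuit.
\end{proof}

\noindent\textit{Step 1: replacing the noise.}
Divide $Ld$ of the coordinates into $L=\lfloor p/d\rfloor$ blocks of size $d$, and note that $L\ge\lambda p/k^2$. Choose a uniform block and a uniform $k$-subset $S$ of it, and put $u=u_S$. Then $\|\EE uu^\top\|=k/(Ld)=o(1)$.

The data of client $j$ are the first $n_j$ rows of an $N\times p$ standard Gaussian noise matrix, with an independent spike $\sqrt\lambda\,gu^\top$ added to each row. Replace each of the $mL$ noise blocks by an independent copy of $(Y+W')/\sqrt2$. Let $\tilde\Pi_u$ be the resulting transcript law. Let $\tilde\Pi$ be the law when the noise is replaced and no spike is added.

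Make the replacements one at a time. In each step, fix $u$, the spikes and all the remaining noise. Then $\inp{\hat u}{u}^2$ is the output of a polynomial-size circuit applied to the block being replaced, and the exponent of its size does not depend on $A$. For large $A$, Lemma~\ref{lem:decoy} shows that $\EE\inp{\hat u}{u}^2$ changes by at most $mLp^{-A}=o(1)$ in total. By \eqref{eq:overlap} and Lemma~\ref{lem:cut}, the overlap in the original model satisfies
\begin{equation}\label{eq:decoyoverlap}
\EE\inp{\hat u}{u}^2\le8\sum_j\EE H^2(\tilde\Pi_{j,u},\tilde\Pi)+o(1),
\end{equation}
where only client $j$ receives the spike under $\tilde\Pi_{j,u}$. Efficiency is not used again.

Call the experiment defining $\tilde\Pi$ the \emph{reference experiment}. By \eqref{eq:self}, it can be generated as follows. Each block of each client is independently \emph{active} with probability $1/2$. An active block is a copy of $(Y+\Xi+W')/\sqrt2$, and an inactive block is a copy of $(Y_0+W')/\sqrt2$. A nonzero row of $\Xi/\sqrt2$ has exactly the strength of the true spike.

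\medskip\noindent\textit{Step 2: proof of (a).}
Fix $j$ and write $n=n_j$. For $T\subset[n]$, let $\tilde\Pi_u^T$ be the transcript law when only the records of client $j$ in $T$ receive the spike. Draw independent uniform $t_1,\dots,t_n\in[0,1]$, and put $T_i=\{i':t_{i'}<t_i\}$. Adding the spikes in this random order gives
\begin{equation}\label{eq:order}
\EE H^2(\tilde\Pi_{j,u},\tilde\Pi)\le n\sum_{i=1}^n\EE H^2\big(\tilde\Pi_u^{T_i\cup\{i\}},\tilde\Pi_u^{T_i}\big).
\end{equation}
Given $t_i$, the set $T_i$ contains each other record independently with probability $t_i$.

Fix $i$. In the reference experiment, let $\mathcal G$ be generated by all the data except the active parts of record $i$ of client $j$, by the set of active blocks of client $j$, and by the variables $(Y^{(h)},v^{(h)},t^{(h)})$ of each active block $h$ of that client. Given $\mathcal G$, the active parts $x_h$ of record $i$ are independent, with laws
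$$
\nu_h=(1-t^{(h)})\nu_h^0+t^{(h)}\nu_h^1,\qquad
\nu_h^0=N(y_h,\tfrac12I_d),\qquad\nu_h^1=N\big(y_h,\tfrac12I_d+\lambda v^{(h)}v^{(h)\top}\big).
$$
Here $y_h$ is row $i$ of $Y^{(h)}/\sqrt2$. For active $h$, consider the two conditional transcript laws obtained by replacing $\nu_h$ by $\nu_h^0$ and by $\nu_h^1$. Let $\Delta_h$ be their squared Hellinger distance, and set $\Delta_h=0$ for inactive $h$.

Condition on block $h$ being active. Its direction, its parameter $t^{(h)}$ and its set of spiked rows in $[n]\setminus\{i\}$ then have the law of $(u,t_i,T_i)$ given that $u$ lies in block $h$. Given these three variables, averaging the two conditional transcript laws over $\mathcal G$ yields $\tilde\Pi_u^{T_i}$ and $\tilde\Pi_u^{T_i\cup\{i\}}$. By convexity,
\begin{equation}\label{eq:symmetry}
\EE H^2\big(\tilde\Pi_u^{T_i\cup\{i\}},\tilde\Pi_u^{T_i}\big)\le\frac1L\sum_{h=1}^L\EE[\Delta_h\mid h\text{ active}]=\frac2L\,\EE\sum_{h=1}^L\Delta_h .
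\end{equation}

Privacy holds for all data sets, so Lemma~\ref{lem:record} applies given $\mathcal G$. Its functions $\phi_z$ and the law of $z$ are the same for every $h$. Let $\phi_{z,h}(x_h)$ be the conditional mean of $\phi_z$ given $x_h$ under the product of the laws $\nu_{h'}$. After centering, these functions are orthogonal projections of $\phi_z$ onto mutually orthogonal subspaces. Hence
$$
\sum_{h\text{ active}}{\rm Var}_{\nu_h}(\phi_{z,h})\le4\eps_j^2 .
$$
By the Cauchy--Schwarz inequality, convexity of $x\mapsto1/x$ and \eqref{eq:chi},
\begin{align*}
(\nu_h^1\phi_{z,h}-\nu_h^0\phi_{z,h})^2&\le{\rm Var}_{\nu_h}(\phi_{z,h})\int\frac{(\nu_h^1-\nu_h^0)^2}{\nu_h}\\
&\le{\rm Var}_{\nu_h}(\phi_{z,h})\max\big\{\chi^2(\nu_h^1\|\nu_h^0),\chi^2(\nu_h^0\|\nu_h^1)\big\}\le4\lambda^2\,{\rm Var}_{\nu_h}(\phi_{z,h}).
\end{align*}
Lemma~\ref{lem:record} therefore gives $\sum_h\Delta_h\le48\lambda^2\eps_j^2+12L\delta_j$. Together with \eqref{eq:order} and \eqref{eq:symmetry}, this yields
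$$
\EE H^2(\tilde\Pi_{j,u},\tilde\Pi)\le n_j^2\Big(\frac{96\lambda^2\eps_j^2}{L}+24\delta_j\Big).
$$
Part (a) follows from \eqref{eq:decoyoverlap} and $L\ge\lambda p/k^2$.

\medskip\noindent\textit{Step 3: proof of (b).}
Now $t=1$. In the reference experiment, label block $h$ of client $j$ by its direction if it is active, and by $0$ otherwise. Call this label $U_{jh}$. For $u$ in block $h$, the law $\tilde\Pi_{j,u}$ is the conditional law of $Z$ given $U_{jh}=u$. Since $H^2\le{\rm KL}$,
$$
\sum_j\EE H^2(\tilde\Pi_{j,u},\tilde\Pi)\le\frac2L\sum_{j,h}I(U_{jh};Z)\le\frac2L\,I\big((U_{jh})_{j,h};Z\big)\le\frac{2B}{L}.
$$
The second inequality uses independence of the labels. The third uses the chain rule, because each bit written by the server is independent of the labels given the preceding transcript. Apply \eqref{eq:decoyoverlap} again. \qed

\section{Technical Lemmas}

The first lemma is due to \citet{Jayram09}. We include a short proof.

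\begin{lemma}\label{lem:cut}
Give each client two possible data laws, with data independent across clients. For $\mathcal A\subset[m]$, let $\Pi_{\mathcal A}$ be the transcript law when exactly the clients in $\mathcal A$ use their second law. Then
$$
H^2(\Pi_{[m]},\Pi_\emptyset)\le4\sum_{j=1}^mH^2(\Pi_{\{j\}},\Pi_\emptyset).
$$
\end{lemma}

\begin{proof}
For disjoint $\mathcal A$ and $\mathcal B$, \eqref{eq:product} gives $\Pi_{\mathcal A}(z)\Pi_{\mathcal B}(z)=\Pi_{\mathcal A\cup\mathcal B}(z)\Pi_\emptyset(z)$. Hence $H(\Pi_{\mathcal A},\Pi_{\mathcal B})=H(\Pi_{\mathcal A\cup\mathcal B},\Pi_\emptyset)$.

Add silent clients to make $m$ a power of two, and define the cost of a partition as the sum of $H^2(\Pi_{\mathcal A},\Pi_\emptyset)$ over its parts. Any vectors satisfy $\sum_{1\le r<s\le M}\|v_r-v_s\|^2\le M\sum_{r=1}^M\|v_r-v_0\|^2$. Merging $M$ parts along a uniform perfect matching therefore multiplies the cost, in expectation, by at most $M/(M-1)$. Start from singletons, merge repeatedly, and use $\prod_{r\ge1}2^r/(2^r-1)<4$.
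\end{proof}

\begin{lemma}\label{lem:record}
Let $q(z\mid x)$ be a channel with finitely many outputs that is $(\eps,\delta)$-DP in the single record $x\in\RR^p$, where $\eps\le1$. Let $1+\phi_z(x)$ be the ratio $q(z\mid x)/q(z\mid0)$ clipped to $[e^{-\eps},e^\eps]$, with $\phi_z=0$ if $q(z\mid0)=0$. Then $|\phi_z|\le2\eps$. For any input laws $P$ and $P'$, the output laws satisfy
$$
H^2(qP,qP')\le3\,\EE_{z\sim q(\cdot\mid0)}(P\phi_z-P'\phi_z)^2+12\delta,
$$
where $P\phi=\int\phi\,dP$.
\end{lemma}

\begin{proof}
The first claim follows from $e^\eps-1\le2\eps$. Put $\tilde q(z\mid x)=q(z\mid0)(1+\phi_z(x))$. Applying privacy to the two sets on which clipping occurs gives $\sum_z|q(z\mid x)-\tilde q(z\mid x)|\le2\delta$ for every $x$. Hence $H^2(qP,\tilde qP)\le2\delta$, and likewise for $P'$. Since $1+\phi_z\ge1/e$,
$$
H^2(\tilde qP,\tilde qP')=\EE_z\big(\sqrt{1+P\phi_z}-\sqrt{1+P'\phi_z}\big)^2\le\frac e4\,\EE_z(P\phi_z-P'\phi_z)^2 .
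$$
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $S$ and $S'$ be independent uniform $k$-subsets of $[p]$, with $k<p$, and let $a$ be uniform in $S$. For every vector-valued function $f$ on the sets of size $k$ and $k-1$,
$$
\EE\|f(S)-f(S')\|^2\le2k\,\EE\|f(S)-f(S\setminus a)\|^2 .
$$
\end{lemma}

\begin{proof}
The Bernoulli--Laplace walk, which exchanges a uniform element of $S$ with a uniform element of its complement, has spectral gap $p/(k(p-k))$ \citep{DS87}. Deleting $a$ and inserting a uniform element outside $S\setminus a$ is a lazy version of this walk, with gap $p/(k(p-k+1))\ge1/k$. Its Poincar\'e inequality, summed over the coordinates of $f$, gives
$$
\tfrac12\EE\|f(S)-f(S')\|^2\le k\,\EE\big\|f(S)-\EE[f(S)\mid S\setminus a]\big\|^2 .
$$
Replacing the conditional mean by $f(S\setminus a)$ can only increase the right side.
\end{proof}

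\end{document}
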